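\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{corollary}{Corollary}
\renewcommand{\P}{\mathbb{P}}
\renewcommand{\phi}{\varphi}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Sn}{\mathbf{S}_n}
\newcommand{\pp}{\mathbf{p}}
\newcommand{\eq}{\mathrm{eq}}
\newcommand{\hi}{\widehat{i}}

\begin{document}
\title{On Equal Allocation Among Many Arms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lower bounds for non-adaptive best arm identification often take for granted that all arms are sampled equally. We ask how much an unequal allocation, fixed in advance, can save when $n+1$ Gaussian arms are presented in unknown order. The answer has a sharp threshold at error probability $\sqrt{2/(\log n\log\log n)}$. Below it, for every configuration of means, no design saves more than a polynomially small fraction of the samples. Above it, discarding some arms unseen can help, and we determine the largest possible saving to first order. For gaps $(i/n)^\alpha$ and small fixed error we obtain the exact leading constant of the non-adaptive sample complexity. For every configuration and budget we also determine the best non-adaptive success probability within a universal factor. It can exceed that of equal allocation by a power of $n$. The main tool is a sharp inequality for finding one sample among independent decoys with different distributions, in terms of their pairwise testing curves.
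\end{abstract}

\section{Introduction}

This paper concerns the best way to look for the largest of many means when all sample sizes must be fixed in advance. There are $n+1$ arms with means $\mu_0>\mu_1\ge\dots\ge\mu_n$ and gaps $\Delta_i=\mu_0-\mu_i$. Samples are Gaussian with unit variance, and the order of the arms is unknown.

Jamieson, Malloy, Nowak and Bubeck \cite{jmnb} compared adaptive and non-adaptive procedures on the \emph{$\alpha$-parameterization} $\Delta_i=(i/n)^\alpha$. For $0<\alpha<1/2$ they showed that order $n$ adaptive samples suffice, whereas order $n^{1+2\alpha}$ non-adaptive samples are necessary. The adaptive side is now understood for every configuration, up to constants \cite{akl,yzz}. On the other side, \cite{jmnb} \emph{defines} a non-adaptive procedure as one that samples all arms equally. Is anything lost by that definition?

Symmetry does not settle this, because the probability of success is not concave in the sample sizes. A lightly sampled arm is unlikely to stand out among thousands of others even if it is the best, so its samples may be better spent elsewhere. The usual lower bound argument also stops working. With equal sample sizes, the optimal rule picks the largest sample mean. With unequal sizes, it compares permanents of $n\times n$ matrices of likelihoods.

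Equal allocation followed by the largest sample mean is Bechhofer's procedure \cite{bech}, and the classical optimality theorems for it assume a common sample size \cite{hall,eaton}. Unequal sizes are known to make this rule behave irregularly \cite{tw}, and allocations tailored to it are studied in \cite{bht}. Another line of work compares allocations through error exponents, with the number of arms fixed \cite{gj,iqw}. These results do not bound all designs and all rules when $n$ is large and the error is moderate.

It is also known that ignoring some alternatives can pay. This follows from the nonconcavity of the value of information \cite{rs}, examined for Bayesian selection by Frazier and Powell \cite{fp}. The closest quantitative precedent is in channel coding. The sparse model $\alpha=0$ is orthogonal signaling under an average energy constraint, and Yang, Caire, Durisi and Polyanskiy \cite{ycdp} show that under an average power constraint one should give some codewords no power. Our design uses the same on--off idea. Our main contribution is the converse, which covers every configuration of means.

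\subsection{Contributions and Organization}

Sec.~\ref{sec:model} defines general non-adaptive designs. Sec.~\ref{sec:subset} states the results on sample complexity. Theorem~\ref{thm:main} locates the error level at which unequal allocation starts to help, and gives the largest saving beyond it. Theorem~\ref{thm:alpha} sharpens the non-adaptive bounds of \cite{jmnb} for the $\alpha$-parameterization to exact constants, valid over all designs. Theorem~\ref{thm:budget} treats budgets too small for reliable identification, where equal allocation can be far from optimal.

Sec.~\ref{sec:lower} presents the lower bound method. Its core, Theorem~\ref{thm:roc}, holds for arbitrary distributions and removes the permanents from the problem. The theorems are proved in the Appendix.

Throughout, $K=n+1$ and logarithms are natural. We write $\phi$, $\Phi$ and $Q=1-\Phi$ for the standard normal density, distribution function and tail, and put $z_\delta=Q^{-1}(\delta)$. The variables $Z_0,Z_1,\dots$ are independent standard normals. The selected arm is $\hi$, so success means $\hi=0$.

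\section{A General Family of Non-Adaptive Designs}\label{sec:model}

The arms receive the labels $1,\dots,K$ in uniformly random order. A \emph{design} with budget $T$ is a vector $(m_1,\dots,m_K)\in[0,\infty)^K$ with sum at most $T$. The arm labeled $a$ yields its mean plus independent $\mathcal N(0,1/m_a)$ noise, and yields nothing if $m_a=0$. A \emph{rule} then selects an arm. It may be randomized, and it may know the list $\mu=(\mu_0,\dots,\mu_n)$.

The error probability is averaged over the labeling. Shuffling the arms first makes this the error for every labeling. Randomizing among designs of budget $T$ cannot beat the best one. We allow real sample sizes to avoid rounding; the lower bounds on $T$ apply in particular to integer designs.

Let $T^*(\mu,\delta)$ be the infimum of the budgets at which some design and rule have error at most $\delta$. With $m$ samples per arm, the largest sample mean has error
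\[
e_\eq(m)=\P\Big(\max_{1\le i\le n}(Z_i-\sqrt m\,\Delta_i)>Z_0\Big).
\]
Let $m_\eq(\delta)$ be the least $m$ with $e_\eq(m)\le\delta$, and put $T_\eq(\mu,\delta)=Km_\eq(\delta)$. For $\delta<1/2$, the largest fraction of the samples that unequal allocation can save is
\[
\Sn(\delta)=\sup_{\mu}\left(1-\frac{T^*(\mu,\delta)}{T_\eq(\mu,\delta)}\right).
\]
The ratio is invariant under shifting and scaling $\mu$, so restricting the means to $[0,1]$ changes nothing.

\section{Subset Designs for Best Arm Identification}\label{sec:subset}

All our upper bounds use the design of Fig.~\ref{fig:subset}. Equal allocation is the case $k=K$.

\begin{figure}[h]
\centering
\fbox{\begin{minipage}{0.9\textwidth}
Input: a budget $T$ and an integer $1\le k\le K$.
\begin{itemize}
\item[(1)] Choose $k$ arms uniformly at random and discard the rest.
\item[(2)] Take $T/k$ samples from each chosen arm.
\item[(3)] Output the chosen arm with the largest sample mean.
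\end{itemize}
\end{minipage}}
\caption{The subset design.}\label{fig:subset}
\end{figure}

Define the continuous nondecreasing function
\[
\Gamma(u)=0\quad(u\le1),\qquad \Gamma(u)=1-\frac{1+\log u}{u}\quad(u>1),\qquad\Gamma(\infty)=1.
\]
Our main result says that the saving is governed by the single number
\[
u=\delta\sqrt{\log(n)\log(1/\delta)} .
\]

\begin{thm}\label{thm:main} \textbf{The Largest Saving.}
\begin{itemize}
\item[(i)] Fix $\eta\in(0,1)$. For all sufficiently large $n$ and all $\delta<1/2$ with $u\le1-\eta$,
\[\Sn(\delta)\le n^{-\eta^2/6}.\]
\item[(ii)] If $n\to\infty$, $\delta\to0$ and $u\to u_*\in[1,\infty]$, then
\[\Sn(\delta)=(\Gamma(u_*)+o(1))\,\delta.\]
\item[(iii)] There are universal constants $\delta_0,C>0$ such that, for fixed $\delta\le\delta_0$ and $n\to\infty$,
\[\delta-o(1)\le\Sn(\delta)\le\Big(1+\frac{C}{\sqrt{\log(1/\delta)}}\Big)\delta+o(1).\]
\end{itemize}
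The lower bounds on $\Sn$ in (ii) and (iii) are attained by subset designs in the sparse model.
\end{thm}

The value $u=1$ corresponds to $\delta\sim\sqrt{2/(\log n\log\log n)}$. Across this threshold the largest saving changes from a negative power of $n$ to a constant multiple of $\delta$. Below it, Bechhofer's rule, which knows nothing about the means, is nearly optimal on every configuration, even against designs and rules built for that configuration.

At fixed error, the sparse model behaves differently from the rest of the $\alpha$-parameterization.

\begin{thm}\label{thm:alpha} \textbf{Exact Constants, $\alpha$-parameterization.} Let $\Delta_i=(i/n)^\alpha$, fix $\alpha$ and $\delta$, and let $n\to\infty$. If $\alpha=0$, then for every $\delta\in(0,1)$,
\[
T_\eq=(2+o(1))\,n\log n,\qquad T^*=(1-\delta+o(1))\,T_\eq .
\]
If $\alpha>0$, there is $\delta_\alpha>0$ such that for every $\delta\le\delta_\alpha$,
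\[
T_\eq=(q^2+o(1))\,n^{1+2\alpha},\qquad T^*=\Big(1-O\big(\sqrt{\log(n)/n}\big)\Big)T_\eq ,
\]
where $q$ is the $(1-\delta)$-quantile of $\sup_{i\ge1}(Z_i-Z_0)/i^\alpha$.
\end{thm}

The case $\alpha=0$ is the familiar failure of the strong converse under an average energy constraint (compare \cite{ycdp}), and is included for contrast.

Unequal allocation matters much more when the budget is small. Let $p^*(T)$ be the supremum of the success probability over designs of budget $T$ and all rules. Define
\[
F(t)=\sum_{i=1}^ne^{-t\Delta_i^2},\qquad
\pp(T)=\max\Big\{p\in(0,1]:\ p\,F\Big(\frac{T}{pK}\Big)\le1\Big\}.
\]

\begin{thm}\label{thm:budget} \textbf{Arbitrary Budgets.} For every configuration and every $T>0$,
\[\pp(T)/10\le p^*(T)\le2\,\pp(T).\]
The lower bound is achieved by the subset design with $k=\lceil\pp(T)K/8\rceil$.
\end{thm}

\begin{corollary}
In the $\alpha$-parameterization with $T\ge2$, up to factors depending only on $\alpha$,
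\[
p^*(T)\asymp\begin{cases}\min\{1,\ T/(n\log T)\}&\text{if }\alpha=0,\\ \min\{1,\ T^{1/(1+2\alpha)}/n\}&\text{if }\alpha>0.\end{cases}
\]
\end{corollary}
\begin{proof}
Write $p=k/K$. For $\alpha=0$ the constraint defining $\pp$ is $ke^{-T/k}\le K/n$, which becomes tight at $k\asymp T/\log T$. For $\alpha>0$, comparison with an integral and counting the terms with $t\Delta_i^2\le1$ give
\[e^{-1}\min\{n,\lfloor nt^{-1/(2\alpha)}\rfloor\}\le F(t)\le C_\alpha nt^{-1/(2\alpha)}.\]
So the constraint holds when $k$ is a small multiple of $k_0=T^{1/(1+2\alpha)}$. If $k_0\le n$, it fails when $k$ is a large multiple of $k_0$.
\end{proof}

Consider a budget $T\asymp n$. Since all gaps are at most $1$, equal allocation succeeds with probability at most $\P(Z_0+O(1)\ge\max_{1\le i\le n}Z_i)=n^{-1+o(1)}$. The best design succeeds with probability of order $n^{-2\alpha/(1+2\alpha)}$, or $1/\log n$ if $\alpha=0$.

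\section{Lower Bounds for Unequal Allocations}\label{sec:lower}

Let $P_0,\dots,P_n$ be probability measures on one measurable space. Independent samples $\xi_j\sim P_j$ are shown in uniformly random order, and a rule must find $\xi_0$. Call $\xi_1,\dots,\xi_n$ the decoys. The Neyman--Pearson curve of decoy $j$ is
\[
f_j(\beta)=\min\Big\{\int(1-\chi)\,dP_0:\ 0\le\chi\le1,\ \int\chi\,dP_j\le\beta\Big\},\qquad0\le\beta\le1.
\]

\begin{thm}\label{thm:roc} \textbf{Comparison Inequality.} Let $U_1,\dots,U_n$ be independent and uniform on $[0,1]$. Every rule satisfies
\[\P(\hi\ne0)\ \ge\ \E\max_{1\le j\le n}f_j(U_j).\]
\end{thm}

The inequality is sharp. If $P_0=\mathcal N(0,1)$ and $P_j=\mathcal N(-d_j,1)$ with $d_j\ge0$, then $f_j(U_j)$ is distributed as $\Phi(Z_j-d_j)$, and the right side is the error of choosing the largest sample. For identically distributed decoys, the right side is the forced-choice formula of signal detection theory \cite{gs}. In general, different decoys call for different tests, and a rule can reason by exclusion after recognizing some of them. The theorem says that a rule can never do better than it could if one statistic were optimal against all decoys at once. We are not aware of an earlier statement of this. The proof uses a decomposition into copies of $P_0$, related to the clones of \cite{fmt}, and an exchange of the target with a decoy, a device used for bandits in \cite{sjr}.

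To apply the theorem, draw each arm's sample size independently from a law $\nu$, and let $\xi_j$ consist of that size and the resulting observation. Write $f_j^\nu$ for the curves and
\[\cL(\nu)=\E\max_jf_j^\nu(U_j).\]
Each $f_j^\nu(\beta)$ is a supremum of affine functions of $\nu$. Hence $\cL$ is convex, although the error of a design is not convex in its sample sizes. Moreover, $\cL$ equals $e_\eq(m)$ at the point mass at $m$. It therefore suffices to study one tangent.

\begin{thm}\label{thm:iid} \textbf{Independent Sample Sizes.} There are universal constants $\delta_1,C_1>0$ with the following property. Suppose that $e_\eq(m)=\delta\le\delta_1$ and $\sqrt m\,\Delta_j\le D$ for all $j$. Put $z=z_\delta$ and $\rho=1+C_1/z$. Then $\cL(\nu)\ge\delta$ for every $\nu$ with mean at most
\[\big(1-\rho\,\delta\,\Gamma(\rho Dz\delta/2)\big)\,m .\]
In the $\alpha$-parameterization with $\alpha>0$, if $\delta$ is below a constant depending only on $\alpha$, then $\cL(\nu)\ge\delta$ for every $\nu$ with mean at most $m$.
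\end{thm}

Theorem~\ref{thm:main} follows after removing arms with very large gaps and simulating a fixed design by independent sample sizes. These two steps cause the polynomially small slack in part (i). We do not know whether $\Sn(\delta)$ is exactly zero there. Nor do we determine it for fixed $\delta>\delta_0$.

\appendix
\section{Appendix}

We use four standard facts.
\begin{itemize}
\item[(F1)] The ratio $Q(x)/\phi(x)$ is decreasing, is at most $1/x$ for $x>0$, and equals $(1+O(x^{-2}))/x$ as $x\to\infty$. In particular $z_\delta^2-z_{\delta'}^2\le2\log(\delta'/\delta)$ for $\delta\le\delta'<1/2$.
\item[(F2)] Under a density $e^{-V}$ on $\mathbb R$ with $V''\ge c>0$, every smooth square-integrable $h$ satisfies $\mathrm{Var}(h)\le\E[(h')^2]/c$ \cite{bl}.
\item[(F3)] If a set has standard Gaussian measure $\Phi(z)$, its Euclidean $r$-neighborhood has measure at least $\Phi(z+r)$ \cite{borell}.
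\item[(F4)] The empirical distribution function of $K$ independent draws from one law is uniformly within $\gamma$ of the true one, except with probability at most $2e^{-2K\gamma^2}$ \cite{massart}.
\end{itemize}

\subsection{Proof of Theorem \ref{thm:roc}}
\begin{proof}
\textbf{Step 1: Decoys that are conditioned copies of the target.}
Suppose $P_j=P_0(\cdot\mid B_j)$, where $b_j=P_0(B_j)>0$. Put $\tau=\max_jb_jU_j$, an empty maximum being $0$. We prove by induction on $n$, for all spaces at once, that
\begin{equation}\label{eq:sets}
\P(\hi=0)\le1-\E\tau .
\end{equation}
The case $n=0$ is trivial. By attaching an independent uniform variable to each sample, we may assume that $P_0$ has no atoms.

Given $\xi_0\in B_j$, the samples $\xi_0$ and $\xi_j$ have the same law. The order is random, so
\[\P(\hi=0,\ \xi_0\in B_j)=\P(\hi=j,\ \xi_0\in B_j)\le\P(\hi=j).\]
Thus $\P(\hi=0)\le\P(\hi=j)+\P(\hi=0,\xi_0\notin B_j)$. Summing over $j$ and adding $\P(\hi=0)$ to both sides gives
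\begin{equation}\label{eq:swap}
(n+1)\,\P(\hi=0)\le1+\sum_{j=1}^n\P(\hi=0,\ \xi_0\notin B_j).
\end{equation}

Fix $j$ with $b_j<1$. For each decoy $i\ne j$, choose $B_i'\subseteq B_i\setminus B_j$ of measure $(b_i-b_j)_+$. Let $I=\{i\ne j:\xi_i\in B_i'\}$. Condition on $\xi_0\notin B_j$, on $I$, and on the values and positions of all decoys outside $I$. What remains is a problem of the same form with $|I|<n$ decoys. Its target law is $P_0(\cdot\mid B_j^c)$, and its sets have measures $(b_i-b_j)/(1-b_j)$. Selecting a decoy outside $I$ cannot help. By induction,
\[
\P(\hi=0,\ \xi_0\notin B_j)\le1-b_j-\E\max_{i\in I}(b_i-b_j)U_i .
\]
The events $\{i\in I\}$ are independent, with probabilities $(b_i-b_j)_+/b_i$. Hence $\mathbf 1\{i\in I\}(b_i-b_j)U_i$ is distributed as $(b_iU_i-b_j)_+$, and the right side equals
\[1-b_j-\E(\tau-b_j)_+=1-\E\tau-\E(b_j-\tau)_+ .\]
The resulting bound also holds if $b_j=1$, when both sides vanish.

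The distribution function $G(x)=\prod_i\min\{1,x/b_i\}$ of $\tau$ satisfies $xG'(x)=|\{j:b_j>x\}|\,G(x)$ almost everywhere. Integrating,
\[\E\tau=\sum_j\int_0^{b_j}G(x)\,dx=\sum_j\E(b_j-\tau)_+ .\]
So the right side of \eqref{eq:swap} is at most $1+n(1-\E\tau)-\E\tau=(n+1)(1-\E\tau)$. This proves \eqref{eq:sets}.

\medskip\noindent\textbf{Step 2: General decoys.}
Write $P_j=L_jP_0+P_j^\perp$, with $P_j^\perp$ singular to $P_0$. Put $B_j(\lambda)=\{L_j>\lambda\}$ and $b_j(\lambda)=P_0(B_j(\lambda))$. Then
\[P_j=\int_0^\infty P_0(\cdot\mid B_j(\lambda))\,b_j(\lambda)\,d\lambda+P_j^\perp .\]
Generate each decoy by first drawing a component of this mixture. Let $V_j=b_j(\lambda)$ if component $\lambda$ is drawn, and $V_j=0$ for the singular component. Condition on the components, and on the values and positions of the singular decoys. Step~1 then gives $\P(\hi\ne0)\ge\E\max_jV_jU_j$.

It remains to show that $V_jU_j$ has the law of $f_j(U_j)$. For $x\in[0,1]$,
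\[\P(V_jU_j>x)=\int_0^\infty(b_j(\lambda)-x)_+\,d\lambda=:\beta_j(x).\]
Any test with $\int(1-\chi)\,dP_0\le x$ satisfies
\[\int\chi\,dP_j\ge\int_0^\infty\!\!\int_{B_j(\lambda)}\chi\,dP_0\,d\lambda\ge\beta_j(x).\]
Equality holds when $\chi$ vanishes on a $P_0$-null set carrying $P_j^\perp$, and $1-\chi$ places $P_0$-mass $x$ on the largest values of $L_j$. Therefore $f_j(\beta)>x$ exactly when $\beta<\beta_j(x)$, as required.
\end{proof}

\subsection{Proof of Theorem \ref{thm:iid}}
\begin{proof}
Measure sample sizes in units of $m$, and put $d_j=\sqrt m\,\Delta_j$. Since $\delta\ge Q(d_j/\sqrt2)$, we have
\begin{equation}\label{eq:dmin}
d_j\ge\sqrt2\,z\qquad\text{for all }j .
\end{equation}

\noindent\textbf{Step 1: Linearization.}
For a gap $d$, a sample size $s\ge0$ and $t\in\mathbb R$, let
\[h_d(s,t)=\int\min\{\phi(x),\ e^{dt}\phi(x+d\sqrt s)\}\,dx .\]
This is the least value of $\int(1-\chi)\,dP_0+e^{dt}\int\chi\,dP_j$ for a decoy with gap $d$, at sample size $s$. For $s>0$ the optimal test has threshold $x=t/\sqrt s-d\sqrt s/2$. Differentiating gives
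\begin{equation}\label{eq:dh}
-\partial_sh_d(s,t)=\frac d{2\sqrt s}\,\phi\Big(\frac t{\sqrt s}-\frac{d\sqrt s}2\Big).
\end{equation}
For every $\beta$ and $t$,
\[f_j^\nu(\beta)\ge\int h_{d_j}(s,t)\,d\nu(s)-e^{d_jt}\beta .\]

Put $X_j=Z_j-d_j$, $U_j=Q(Z_j)$ and $t_j=X_j+d_j/2$. Then $h_{d_j}(1,t_j)-e^{d_jt_j}U_j=\Phi(X_j)$. Let $J$ maximize $X_j$ over $j\ge1$, so that $\E\Phi(X_J)=\delta$. Bounding the maximum in $\cL$ by its $J$th term gives
\begin{equation}\label{eq:lin}
\cL(\nu)\ge\delta+\sum_j\int\psi_j\,d\nu,\qquad
\psi_j(s)=\E\big[(h_{d_j}(s,t_j)-h_{d_j}(1,t_j))\,\mathbf 1\{J=j\}\big].
\end{equation}
We show that each integral is nonnegative.

Fix $j$ and drop it from the notation. On $\{J=j\}$, the variable $t_j$ has density $\phi(t+d/2)g(t)$, where
\[g(t)=\prod_{i\ne0,j}\Phi(t-d/2+d_i)\]
is positive, nondecreasing, log-concave and at most $1$. By \eqref{eq:dh}, $\psi(s)=\int_s^1k(v)\,dv$, where
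\begin{equation}\label{eq:k}
k(s)=\frac d{4\pi\sqrt s}\,e^{-d^2(1+s)/8}\int e^{-(1+1/s)t^2/2}g(t)\,dt .
\end{equation}
Let $W_s$ be the probability law with density proportional to this integrand, and let $M(s)=\int t^2\,dW_s$.

\medskip\noindent\textbf{Step 2: A line below $\psi$.}
Call $\zeta>0$ \emph{admissible} if $\sqrt{M(1)}\le d/2-\zeta$. For such $\zeta$ put $\bar t=d/2-\zeta$ and
\[
\kappa=\frac{\zeta(d-\zeta)}2,\qquad
w=\max\Big\{1,\ \frac{d\,\phi(\zeta)}{2(1-2Q(\zeta))}\Big\},\qquad
\sigma=\frac w\kappa\,\Gamma(w).
\]
We claim that
\begin{equation}\label{eq:line}
\psi(s)\ge\frac{k(1)}w\,(1-\sigma-s)\qquad\text{for all }s\ge0 .
\end{equation}

First let $s\le1$. Jensen's inequality under $W_1$ gives
\[
\frac{k(s)}{k(1)}\ge r(s):=s^{-1/2}\exp\Big(\frac{d^2(1-s)}8-\frac{(1/s-1)\bar t^{\,2}}2\Big)=\frac{\partial_sh_d(s,\bar t)}{\partial_sh_d(1,\bar t)} .
\]
We have $h_d(0,\bar t)=1$. Since $d-\zeta\ge\zeta$, (F1) gives
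\[h_d(1,\bar t)=Q(\zeta)+\phi(\zeta)\frac{Q(d-\zeta)}{\phi(d-\zeta)}\le2Q(\zeta).\]
Therefore $\int_0^1r\ge(1-2Q(\zeta))/(d\phi(\zeta)/2)\ge1/w$.

The function $r$ is unimodal, because $(\log r)'$ has the sign of $\bar t^{\,2}-s-d^2s^2/4$. As $r(1)=1$, the set $\{s\in(0,1]:r(s)\ge1/w\}$ is an interval ending at $1$. Hence $s\mapsto\int_s^1(r-1/w)$ first increases and then decreases on $[0,1]$. It is nonnegative at both ends, so it is nonnegative throughout. Thus $\psi(s)\ge k(1)(1-s)/w$.

Now let $s\ge1$. Since $g$ is log-concave, (F2) applies to $W_s$ with $c=1+1/s$. It gives
\[M'(s)=\frac{\mathrm{Var}_{W_s}(t^2)}{2s^2}\le\frac{2M(s)}{s(1+s)}\le\frac{M(s)}s .\]
So $M(s)\le s\bar t^{\,2}$, and by \eqref{eq:k},
\[(\log k)'(s)=-\frac1{2s}-\frac{d^2}8+\frac{M(s)}{2s^2}\le-\frac{d^2}8+\frac{\bar t^{\,2}}2=-\kappa .\]
Consequently $\psi(s)\ge-k(1)(1-e^{-\kappa(s-1)})/\kappa$. The tangent to $1-e^{-y}$ at $y=\log w$ gives $1-e^{-y}\le y/w+\Gamma(w)$. This proves \eqref{eq:line}.

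In particular, $\int\psi\,d\nu\ge0$ whenever $\nu$ has mean at most $1-\sigma$.

\medskip\noindent\textbf{Step 3: A bound on $M(1)$.}
For $t_0,y\ge0$, monotonicity of $g$ and (F1) give
\[
W_1(t^2>t_0^2+y)\le\frac{2\int_{\sqrt{t_0^2+y}}^\infty e^{-t^2}dt}{g(t_0)\int_{t_0}^\infty e^{-t^2}dt}\le\frac{2e^{-y}}{g(t_0)} .
\]
Integrating the smaller of this bound and $1$ yields
\begin{equation}\label{eq:M}
M(1)\le t_0^2+\log\frac{2e}{g(t_0)} .
\end{equation}

\noindent\textbf{Step 4: Arbitrary configurations.}
We take $\delta_1$ small enough that $z$ exceeds a large universal constant. Let $x=-z+z^{-2}$. Then $\Phi(x)\ge\delta+z^{-2}\phi(z)\ge\delta(1+1/z)$. Also
\[\delta\ge\P\Big(Z_0\le x<\max_{i\ne0,j}X_i\Big)=\Phi(x)\big(1-g(x+d/2)\big).\]
So $t_0=(x+d/2)_+$ satisfies $g(t_0)\ge1/(z+1)$. By \eqref{eq:M},
\[M(1)\le t_0^2+\ell,\qquad\ell=\log(2e(z+1)).\]

Suppose $d<z^3$. By \eqref{eq:dmin}, $d/2-t_0\ge z/\sqrt2$. Since $\sqrt{M(1)}\le t_0+\sqrt\ell$, the value $\zeta=z/2$ is admissible. For large $z$ it gives $w=1$, and hence $\sigma=0$.

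Suppose $d\ge z^3$. Then $\sqrt{M(1)}\le t_0+\ell/(2t_0)\le t_0+z^{-2}$, so $\zeta=z-2z^{-2}$ is admissible. By (F1),
\[
\frac{d\,\phi(\zeta)}{2(1-2Q(\zeta))}=(1+O(1/z))\frac{dz\delta}2,\qquad\kappa=(1+O(1/z))\frac{dz}2 .
\]
Thus, for a suitable $C_1$, either $w=1$, or $w\le\rho Dz\delta/2$ and $w/\kappa\le\rho\delta$.

In every case $\sigma\le\rho\delta\,\Gamma(\rho Dz\delta/2)$. With \eqref{eq:lin} and \eqref{eq:line}, this proves the first statement.

\medskip\noindent\textbf{Step 5: The $\alpha$-parameterization.}
Here $d_i=d_1i^\alpha\ge i^\alpha$. By \eqref{eq:dmin}, taking $\delta$ small makes $d$ exceed any given constant depending on $\alpha$. Put $y=3\sqrt{\log d}$ and $t_0=d/2-y$. Then
\[-\log g(t_0)\le\sum_{i\ge1}-\log\Phi(i^\alpha-y)\le C_\alpha y^{2+1/\alpha}.\]
Indeed, each term with $i^\alpha\le2y$ is $O(y^2)$, and each other term is at most $2Q(i^\alpha/2)$. By \eqref{eq:M}, $\sqrt{M(1)}\le t_0+1$ for large $d$. So $\zeta=2\sqrt{\log d}$ is admissible. Since $d\phi(\zeta)\le1/d$, we get $w=1$ and $\sigma=0$ for every $j$.
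\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
\begin{proof}
\textbf{Step 1: From a design to independent sample sizes.}
Suppose a design of budget $T$ has a rule with error at most $\delta$. Let $\gamma<1/7$ be a positive multiple of $1/K$ with $2e^{-2K\gamma^2}\le\gamma\delta$. Let $\nu$ be the empirical law of the $(1-\gamma)K$ largest sample sizes. We claim that
\begin{equation}\label{eq:couple}
\int s\,d\nu(s)\le\frac T{(1-\gamma)K},\qquad\cL(\nu)<(1+4\gamma)\delta .
\end{equation}
The first bound is immediate.

Let $\tilde\nu$ be the mixture of $\nu$, with weight $1-\gamma$, and the point $s=\infty$, at which the mean is observed exactly. If $G$ is the empirical distribution function of the design, then $\tilde\nu$ has distribution function $(G-\gamma)_+$ on $[0,\infty)$. Draw $K$ independent sizes from $\tilde\nu$. By (F4), except with probability $\gamma\delta$, their empirical distribution function is at most $G$. On that event the sorted draws dominate the sorted design.

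Match the two lists in order, breaking ties at random, and add noise to reduce each drawn size to its matched size. The matching of arms to design entries is uniform and independent of the sorted draws. So this simulates the original experiment, and Theorem~\ref{thm:roc} gives $\cL(\tilde\nu)\le(1+\gamma)\delta$.

Next, $f_j^{\tilde\nu}(\beta)=(1-\gamma)f_j^\nu(\beta/(1-\gamma))$ for $\beta\le1-\gamma$, and it vanishes for larger $\beta$. Thus $f_j^{\tilde\nu}(U_j)$ is distributed as $(1-\gamma)f_j^\nu(U_j)$ times an independent Bernoulli$(1-\gamma)$ variable. The largest term is retained with probability $1-\gamma$, so $\cL(\tilde\nu)\ge(1-\gamma)^2\cL(\nu)$. Finally $(1+\gamma)/(1-\gamma)^2<1+4\gamma$, which proves \eqref{eq:couple}.

\medskip\noindent\textbf{Step 2: Small changes in the error.}
The following dilation bound goes back to \cite{ls}. Let $\delta\le\delta'<1/2$ and $d_j=\sqrt{m_\eq(\delta')}\,\Delta_j$. Put
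\[A_r=\{x\in\mathbb R^K:\ x_j-x_0\le rd_j\text{ for all }j\ge1\}.\]
The set $A_1$ has Gaussian measure $\Phi(z_{\delta'})$, and $d_j\ge\sqrt2z_{\delta'}$. So for $r\ge1$, the set $A_r$ contains the $(r-1)z_{\delta'}$-neighborhood of $A_1$. By (F3) its measure is at least $\Phi(rz_{\delta'})$. Taking $r=z_\delta/z_{\delta'}$ and using (F1),
\begin{equation}\label{eq:dilate}
\frac{m_\eq(\delta')}{m_\eq(\delta)}\ge\frac{z_{\delta'}^2}{z_\delta^2}\ge1-\frac{2\log(\delta'/\delta)}{z_\delta^2}.
\end{equation}

\noindent\textbf{Step 3: Upper bounds on the saving.}
Choose $\delta_0\le\delta_1/2$ with $z_{\delta_0}^2\ge10$. Suppose first that $e^{-\sqrt n}\le\delta\le\delta_0$. Fix $c\in(0,1/5]$ and take $\gamma\in[n^{-c},2n^{-c}]$ to be a multiple of $1/K$. For large $n$, Step~1 applies to any design with error at most $\delta$.

Put $m=m_\eq((1+5\gamma)\delta)$ and
\[a=\sqrt{2\log\frac1{\gamma\delta}},\qquad D=a+\sqrt{2\log\frac n{\gamma\delta}} .\]
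Delete the arms with $\sqrt m\,\Delta_j>D$. This cannot increase $\cL(\nu)$. It decreases $e_\eq(m)$ by at most $Q(a)+nQ(D-a)\le\gamma\delta$. So the remaining configuration has equal-allocation error
\[\tilde\delta\in[(1+4\gamma)\delta,\ (1+5\gamma)\delta].\]
By \eqref{eq:couple}, its value of $\cL(\nu)$ is less than $\tilde\delta$. Theorem~\ref{thm:iid} therefore shows that $\nu$ has mean greater than $(1-\sigma)m$, where
\[\sigma=\rho\tilde\delta\,\Gamma(\rho Dz_{\tilde\delta}\tilde\delta/2),\qquad\rho=1+C_1/z_{\tilde\delta}.\]
By \eqref{eq:dilate}, $m\ge(1-\gamma)m_\eq(\delta)$. Hence $T\ge(1-\gamma)^2(1-\sigma)T_\eq$, and the saving is at most $\sigma+2\gamma$. Since $\Gamma\le1$, this gives the upper bound in (iii).

In (i) and (ii), $\delta\to0$ as $n\to\infty$, and in (i) this is uniform over the stated range. We have $z_{\tilde\delta}\le\sqrt{2\log(1/\delta)}$ and
\[D\le(1+2\sqrt c)\sqrt{2\log n}+2\sqrt{2\log(1/\delta)} .\]
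So the argument of $\Gamma$ is at most $(1+2\sqrt c+o(1))u+o(1)$, uniformly in $\mu$.

For (i), take $c=\eta^2/5$. The argument is eventually below $1$, so $\sigma=0$ and the saving is at most $4n^{-c}\le n^{-\eta^2/6}$. For (ii), we have $\delta\ge1/\log n$ eventually, so $\gamma=o(\delta)$. Thus $\limsup\Sn(\delta)/\delta\le\Gamma((1+2\sqrt c)u_*)$, and we let $c\to0$.

It remains to treat $\delta<e^{-\sqrt n}$ in (i). Reveal the labels of all arms except $0$ and $1$, and let $s_0,s_1$ be the sample sizes of those two. By convexity of $v\mapsto Q(\sqrt v)$, the error is at least
\[\E\,Q\big(\Delta_1\sqrt{s_0+s_1}/2\big)\ge Q\big(\Delta_1\sqrt{T/(2K)}\big).\]
So $T^*\ge2Kz_\delta^2/\Delta_1^2$. A union bound gives $T_\eq\le2Kz_{\delta/n}^2/\Delta_1^2$. By (F1), the saving is at most $2\log(n)/z_\delta^2=O(\log(n)/\sqrt n)$.

\medskip\noindent\textbf{Step 4: Lower bounds on the saving.}
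Let all gaps equal $1$, and put $b=z_{1/n}\sim\sqrt{2\log n}$ and $y=b^{-1/2}$. By (F1), for large $n$,
\[
\P\Big(\big|\max_{1\le i\le n}Z_i-b\big|>y\Big)\le nQ(b+y)+e^{-nQ(b-y)}\le2e^{-\sqrt b}.
\]
This is smaller than any power of $1/\log n$. Hence, uniformly for $(\log n)^{-2}\le\delta\le1/2$,
\begin{equation}\label{eq:sparse}
\sqrt{m_\eq(\delta)}=b+z_\delta+O(b^{-1/2}).
\end{equation}
The same concentration bound gives $m_\eq(\delta)\sim2\log n$ for every fixed $\delta\in(0,1)$.

Fix $w\ge1$. Discard $\lfloor(1-1/w)\delta K\rfloor$ arms, and give each of the others $m_\eq(\delta/w)$ samples. The error is at most $(1-1/w)\delta+\delta/w=\delta$. For fixed $\delta$ the saving tends to $(1-1/w)\delta$. Letting $w\to\infty$ proves the lower bound in (iii).

In the setting of (ii), (F1) gives $z_{\delta/w}-z_\delta\le\log(w)/z_\delta$. Also $b^{-1/2}=o(1/z_\delta)$ and $bz_\delta\sim2u/\delta$. By \eqref{eq:sparse},
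\[\frac{m_\eq(\delta/w)}{m_\eq(\delta)}\le1+\frac{\delta(\log w+o(1))}u .\]
The saving is therefore at least $\delta\,(1-1/w-\log(w)/u_*-o(1))$. Take $w=u_*$ if $u_*$ is finite, and let $w\to\infty$ otherwise.
\end{proof}

\subsection{Proof of Theorem \ref{thm:alpha}}
\begin{proof}
Let $\alpha>0$. Then $\sqrt{m_\eq(\delta)}/n^\alpha$ is the $(1-\delta)$-quantile of $\max_{1\le i\le n}(Z_i-Z_0)/i^\alpha$. These variables increase to an almost surely finite limit, so their quantiles increase to $q$. This gives the formula for $T_\eq$.

Given a design with error at most $\delta$, apply \eqref{eq:couple} with $\gamma=\lceil\sqrt{K\log K}\rceil/K$. By the second statement of Theorem~\ref{thm:iid}, the mean of $\nu$ exceeds $m_\eq((1+4\gamma)\delta)$. Then \eqref{eq:dilate} gives $T\ge(1-O(\gamma))T_\eq$.

Let $\alpha=0$. Step~4 above gives the formula for $T_\eq$ and the upper bound on $T^*$. For the lower bound, let $\P_a$ be the law when label $a$ is best. Let $\P_\circ$ be the law when all means equal $\mu_0-1$. Under $\P_a$, the variable $\ell_a=\log(d\P_a/d\P_\circ)$ is $\mathcal N(m_a/2,m_a)$. Fix $\eta\in(0,1/2)$ and put $\theta=(1-\eta)\log n$. Then
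\[
1-\delta\le\frac1K\sum_a\Big(e^\theta\,\P_\circ(\text{select label }a)+\P_a(\ell_a>\theta)\Big)\le n^{-\eta}+\frac1K\sum_a\P_a(\ell_a>\theta).
\]
By Chebyshev's inequality, the terms with $m_a\le2(1-2\eta)\log n$ are uniformly $o(1)$. There are at most $T/(2(1-2\eta)\log n)$ other terms. Let $n\to\infty$ and then $\eta\to0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:budget}}
\begin{proof}
Consider a design and rule with success probability $p>0$, and let $s_j$ be the sample size of arm $j$. Let $\Lambda_j$ be the likelihood ratio of the labeling with arms $0$ and $j$ exchanged, relative to the true labeling. Since the labeling is uniform,
\[\P(\hi=j)=\E[\Lambda_j\mathbf 1\{\hi=0\}].\]
We can write $\log\Lambda_j=\sqrt v\,Z-v/2$, where $v=\Delta_j^2(s_0+s_j)$ and $Z$ is standard normal given the labeling. Put $y=T\Delta_j^2/(pK)$, so that $\E[vZ^2]=\E v\le2py$. By the Cauchy--Schwarz inequality,
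\[\E[-\log\Lambda_j\mid\hi=0]\le\sqrt{2y}+y\le\tfrac12+2y .\]
Jensen's inequality gives $\P(\hi=j)\ge pe^{-1/2-2y}$. Summing over $j$,
\[\frac p2\,F\Big(\frac{2T}{pK}\Big)\le\frac{\sqrt e}2<1.\]
Hence $p/2\le\pp(T)$.

For the lower bound, write $\pp=\pp(T)$ and take $k=\lceil\pp K/8\rceil$. If $k=1$, the success probability is $1/K\ge\pp/8$. Otherwise $k\le\pp K/4$. Given that the best arm is chosen, arm $j$ is chosen with probability $(k-1)/n\le\pp/4$. It then beats the best arm with probability at most $\frac12\exp(-T\Delta_j^2/(4k))$. So the conditional error is at most $(\pp/8)F(T/(\pp K))\le1/8$. The success probability is at least $(7/8)(k/K)\ge\pp/10$.
\end{proof}

\end{document}
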